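\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title[Schr\"odinger control from the diffractive edges]{Observability and controllability for the Schr\"odinger equation from the diffractive edges of a convex polyhedron and from the non-flat part of a domain}
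\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Schr\"odinger equation on a compact convex polyhedron in $\R^d$, $d\geq2$, with Dirichlet or Neumann conditions and a real continuous potential. We prove observability and exact controllability in $L^2$, in every positive time, from every nonempty open set containing the closed faces of codimension two whose dihedral angle is not of the form $\pi/k$. This is a case of a theorem for relatively compact connected domains in Riemannian manifolds: a nonempty open control region need only contain the points near which the domain is not isometric to Euclidean space or to a chamber of a finite reflection group. For convex polyhedra with Dirichlet conditions, we also obtain boundary observability and controllability from any boundary neighborhood of the same faces and of one vertex. The proof shows that long trajectories in a compact subset of the flat part equidistribute on drifting tori, and applies unique continuation in a frame that moves with one such trajectory.
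\end{abstract}

\maketitle

\section{Introduction}

This paper asks how small a region suffices to observe and to control the Schr\"odinger equation
\begin{equation}\label{eq:S}
i\partial_tu+\Delta u-Vu=0\quad\text{in }\R\times\Omega,\qquad u(0)=u_0\in L^2(\Omega).
\end{equation}
Our main example is the interior $\Omega$ of a compact polyhedron $P\subset\R^d$, $d\geq2$. Throughout, $\Delta$ is the Dirichlet or the Neumann Laplacian, and $V$ is a real continuous function on $P=\overline\Omega$. Given a relatively open set $U\subset P$, the equation is \emph{observable} from $U$ in time $T$ if there is a constant $C$ such that every solution satisfies
\begin{equation}\label{eq:obs}
\norm{u_0}_{L^2(\Omega)}^2\leq C\int_0^T\norm{u(t)}_{L^2(U)}^2\,dt .
\end{equation}
Here $L^2(U)$ stands for $L^2(U\cap\Omega)$. The equation is \emph{exactly controllable} if a source term in $L^2((0,T)\times U)$ can steer any state of $L^2(\Omega)$ to any other. The Hilbert Uniqueness Method (HUM) of Lions \cite{Lions} converts the first property into the second.

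In smooth geometries, Lebeau \cite{Lebeau} derived observability from the geometric control condition of Bardos--Lebeau--Rauch \cite{BLR}, which asks that every ray meet the control region. Much less is needed on tori. Haraux \cite{Haraux}, Jaffard \cite{Jaffard} and Komornik \cite{Komornik} showed that every nonempty open set observes the free equation. Potentials were added by Burq--Zworski \cite{BZ12} and Bourgain--Burq--Zworski \cite{BBZ} in dimension two, and by Anantharaman--Maci\`a \cite{AM} in all dimensions. See Burq--Zhu \cite{BZhu} for rougher settings, and Alphonse--Lafontaine \cite{AL} for the equilateral triangle. Curvature of the metric or of the boundary can destroy this picture, as the sphere and the disk show; for the disk see Anantharaman--L\'eautaud--Maci\`a \cite{ALM}.

Between these cases lie domains that are flat only in part. Burq--Zworski \cite{BZ04,BZ05} and Marzuola \cite{Marzuola} treated partially rectangular billiards. Hassell--Hillairet--Marzuola \cite{HHM} bounded from below the mass of the eigenfunctions of a polygon near its vertices, and observed that vertices of angle $\pi/k$ can be left out \cite[Remark~4]{HHM}. Ceki\'c--Georgiev--Mukherjee \cite{CGM} proved the lower bound for convex polyhedra of any dimension, on neighborhoods of the whole $(d-2)$-skeleton $\cS$. The result closest to ours is due to Qu--Duan \cite[Theorem~1.1]{QD}. For a convex polyhedron with Dirichlet conditions and $V=0$, they prove \eqref{eq:obs} when $U\supset\cS$, the time $T$ is large enough, and $u_0\in H^s$ with $s>d/2$.

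We show that only part of the skeleton has to be observed. By an \emph{edge} we mean a closed face of dimension $d-2$. Call an edge \emph{diffractive} if its dihedral angle is not $\pi/k$ for any integer $k\geq2$, and let $\cS_*\subset\cS$ be the union of the diffractive edges.

\begin{theorem}\label{thm:poly}
Let $P\subset\R^d$, $d\geq2$, be a compact convex polyhedron with Dirichlet or Neumann conditions, and let $V\in C(P;\R)$. Let $U\subset P$ be a nonempty relatively open set containing $\cS_*$. Then for every $T>0$ there is $C>0$ such that \eqref{eq:obs} holds for all $u_0\in L^2(\Omega)$.
\end{theorem}

For example, cut one small corner off a cube. Of the fifteen edges, only the three sides of the new triangle have to be observed. In a right prism over a polygon, the edges of the two bases can be left out.

Theorem~\ref{thm:poly} is a case of a statement that involves neither convexity nor polyhedra. Let $X$ be a smooth Riemannian manifold of dimension $d\geq 2$, and let $\Omega\subset X$ be a connected open set with compact closure $P$. We allow $\Omega=X$ when $X$ is closed. The Dirichlet and Neumann Laplacians are defined by their quadratic forms.

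\begin{definition}\label{def:flat}
A point $x\in P$ is \emph{flat} if some neighborhood of $x$ in $X$ is isometric to a ball $B\subset\R^d$ centered at $0$, in such a way that $x$ corresponds to $0$ and $\Omega$ corresponds to the intersection of $B$ with an open chamber of a finite reflection group $W\subset O(d)$. The trivial group, whose chamber is $\R^d$, is allowed. The remaining points of $P$ form a closed set $\Sigma$, the \emph{non-flat part}.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Omega$, $P$ and $\Sigma$ be as above, with Dirichlet or Neumann conditions, and let $V\in C(P;\R)$. Let $U\subset P$ be a nonempty relatively open set containing $\Sigma$. Then for every $T>0$ there is $C>0$ such that \eqref{eq:obs} holds for all $u_0\in L^2(\Omega)$.
\end{theorem}

Nothing is assumed about the curvature or the regularity of the boundary at points of $\Sigma$. The theorem covers non-convex polyhedra; for an L-shaped prism, $\Sigma$ is the single re-entrant edge. For the stadium, $\Sigma$ consists of the two arcs. A closed connected manifold of any dimension is observed from every nonempty open set containing the support of its curvature tensor.

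On a convex polyhedron the observation can be moved to the boundary.

\begin{theorem}\label{thm:bdry}
Let $P$ and $V$ be as in Theorem~\ref{thm:poly}, with Dirichlet conditions. Let $\Gamma\subset\partial P$ be a relatively open set that contains $\cS_*$ and at least one vertex of $P$. Then for every $T>0$ there is $C>0$ such that
\begin{equation}\label{eq:bobs}
\norm{u_0}_{H^1_0(\Omega)}^2\leq C\int_0^T\norm{\partial_\nu u(t)}_{L^2(\Gamma)}^2\,dt,\qquad u_0\in H^1_0(\Omega).
\end{equation}
\end{theorem}

The vertex condition is automatic if $\cS_*\neq\emptyset$. For a rectangular box and $V=0$ the result is due to Rosier--Zhang \cite[Theorem~2.4]{RZ}, and we use their idea of a convex multiplier. Duality then gives the control statements.

\begin{theorem}\label{thm:control}
Let $T>0$.
\begin{enumerate}[label=(\roman*),nosep]
\item Under the assumptions of Theorem~\ref{thm:poly} or~\ref{thm:main}, for all $u_0,u_1\in L^2(\Omega)$ there is $g\in L^2((0,T)\times U)$ such that the solution of $i\partial_tu+\Delta u-Vu=\mathbf 1_Ug$, $u(0)=u_0$, satisfies $u(T)=u_1$.
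\item Under the assumptions of Theorem~\ref{thm:bdry}, for all $u_0,u_1\in H^{-1}(\Omega)$ there is $g\in L^2((0,T)\times\Gamma)$ such that the transposition solution of $i\partial_tu+\Delta u-Vu=0$, $u|_{\partial P}=\mathbf 1_\Gamma g$, $u(0)=u_0$, satisfies $u(T)=u_1$.
\end{enumerate}
\end{theorem}

Our conditions on $U$ and $\Gamma$ are sufficient; we do not claim that they are necessary. The constants are not explicit. On tori, \cite{AM,BBZ,BZhu} allow rougher potentials than we do.

The arguments of \cite{CGM,QD} rest on the fact that the trajectories avoiding a neighborhood of $\cS$ lie in finitely many periodic tubes. This fails once edges are left out, since the unobserved trajectories may then take infinitely many directions and fill tori of higher dimension. Section~\ref{sec:prelim} provides a substitute: long trajectories that keep away from $\Sigma$ equidistribute on tori drifting at constant speed. Its proof uses the shearing argument for minimal sets that Margulis \cite{Margulis} applied to unipotent flows; a related argument for billiards appears in Gal'perin--Kr\"uger--Troubetzkoy \cite{GKT}. In Section~\ref{sec:prop} we select one trajectory for each solution, pass to the frame moving along it, and obtain a local Schr\"odinger equation in the limit. Limit equations with averaged potentials are central in \cite{AM}, Galilean shifts are used in \cite{BZhu}, and the selection is in the spirit of the method of limit operators \cite{RRS}. The observability theorems are deduced in Section~\ref{sec:proofs}, and Theorem~\ref{thm:control} in Section~\ref{sec:HUM}.

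\section{Preliminaries}\label{sec:prelim}

In this section and the next we work in the setting of Theorem~\ref{thm:main}, and we put $Y=P\setminus\Sigma$. We write $B_r$ for the open ball of radius $r$ about $0$ in $\R^d$.

\subsection{Unfolding the Frame Bundle}

Let $G=\R^d\rtimes O(d)$ be the Euclidean group, $\fg$ its Lie algebra, and $R_g$ the linear part of $g\in G$. We identify $\R^d$ with the translations, both in $G$ and in $\fg$.

Consider the triples $(x,A,\sigma)$, where $x\in Y$, $A:\R^d\to T_xX$ is a linear isometry, and $\sigma=\pm1$. Identify $(x,A,\sigma)$ with $(x,\rho A,-\sigma)$ whenever $\rho$ is the reflection in a wall through $x$. Let $M$ be the quotient and $\pi:M\to Y$ the projection, which is proper.

A closed chamber meets each orbit of $W$ exactly once, and the stabilizer of one of its points is generated by the reflections in the walls through that point \cite[\S1.12]{Humphreys}. So the part of $M$ over a chart of Definition~\ref{def:flat} is the quotient of $B\times O(d)\times\{\pm1\}$ by the free action
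\[
\rho(z,A,\sigma)=(\rho z,\rho A,\sigma\det\rho),\qquad\rho\in W.
\]
Thus $M$ is a smooth manifold without boundary, with charts in $G$ whose transition maps are left translations. The left-invariant vector fields and the Haar measure of $G$ descend to $M$. Since $G$ is unimodular, the flows of these fields preserve this measure $dp$. The image of $dp$ under $\pi$ is a constant multiple of the volume.

We write $p\cdot\exp(t\Xi)$ for the flow of $\Xi\in\fg$, where it is defined. In particular, for $v\in\R^d$ the curve $\pi(p\cdot tv)$ is a billiard trajectory. For $p$ in a compact set and $g,g'$ in a small fixed neighborhood of $1$, the point $p\cdot g$ is defined, $g\mapsto p\cdot g$ is a diffeomorphism onto a neighborhood of $p$, and $(p\cdot g)\cdot g'=p\cdot(gg')$.

We use two further rules. The translation fields commute, so if $p\cdot w$ is defined for all $w$ in a convex set $C\ni0$, then $(p\cdot w)\cdot w'=p\cdot(w+w')$ whenever $w,w+w'\in C$. Next, if $g$ is near $1$ and $R_gw=w'+w''$, then
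\begin{equation}\label{eq:shear}
(q\cdot g)\cdot w=\big((q\cdot w')\cdot w''\big)\cdot g,
\end{equation}
provided the right side is defined with $(sw',sw'')$ in place of $(w',w'')$ for all $s\in[0,1]$. Indeed, as a function of $s$ it is then an integral curve of the field $w$.

Functions on $Y$, such as $V$, are lifted to $M$ by composition with $\pi$. The one exception is a solution $u$ of the Dirichlet problem, which is lifted as $\sigma u(t,x)$. We keep the same letters for the lifts. In a chart, the lift of $u$ is its odd or even extension to $B$. This extension solves the equation in the sense of distributions, because the corresponding antisymmetrization or symmetrization of a test function on $B$ belongs to the domain of $\Delta$. Hence, for every $p\in M$,
\begin{equation}\label{eq:leaf}
\big(i\partial_t+\Delta_z-V(p\cdot z)\big)u(t,p\cdot z)=0
\end{equation}
on the open set of $(t,z)$ for which $p\cdot z$ is defined.

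\subsection{Billiard Dynamics in the Flat Part}

Fix a distance on $M$ that induces its topology. Convergence of sets refers to the Hausdorff distance.

For a nonempty compact set $Z\subset M$, let $\fh(Z)$ be the set of $\Xi\in\fg$ whose flow exists on $Z$ for all times and preserves $Z$. By the Trotter product formulas it is a Lie subalgebra. Put $E(Z)=\fh(Z)\cap\R^d$. We call $Z$ a \emph{minimal set} if every orbit of $E(Z)$ in $Z$ is dense in $Z$. A point is a minimal set. By Zorn's lemma, a nonempty compact set invariant under a subspace $F\subset\R^d$ contains a nonempty compact invariant subset $Z$ in which all $F$-orbits are dense; this $Z$ is a minimal set with $E(Z)\supset F$.

When a minimal set $Z$ is under discussion, we write $E=E(Z)$, and $\Pi$, $\Pi^\perp$ for the orthogonal projections onto $E$, $E^\perp$.

\begin{lemma}\label{lem:shear}
Let $Z$ be a minimal set.
\begin{enumerate}[label=(\roman*),nosep]
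\item Let $q_n\in Z$, $g_n\to1$, and let $D_n\ni0$ be convex subsets of $\R^d$. Suppose that the points $(q_n\cdot g_n)\cdot w$, $w\in D_n$, are defined and that their distance to $Z$ tends to $0$ uniformly. Then $\sup_{w\in D_n}|\Pi^\perp R_{g_n}w|\to0$.
\item If $g$ is close enough to $1$ and $Z\cdot g$ meets $Z$, then $R_gE=E$ and $Z\cdot g=Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $g$ be near $1$ with $R_gE=E$, and suppose that $q$ and $q\cdot g$ lie in $Z$. Then $(q\cdot v)\cdot g=(q\cdot g)\cdot R_g^{-1}v\in Z$ for all $v\in E$. By density $Z\cdot g\subset Z$, and the same argument for $g^{-1}$ gives $Z\cdot g=Z$.

If (i) fails, then along a subsequence there are $w_n\in D_n$ with $\Pi^\perp R_{g_n}w_n\to\eta\neq0$. After multiplying $w_n$ by a small constant, we may assume that $\eta$ is small. For $s\in[0,1]$, formula \eqref{eq:shear} shows that every limit point of $(q_n\cdot g_n)\cdot sw_n$ lies in $Z\cdot s\eta$. It also lies in $Z$. By the first paragraph, $Z\cdot s\eta=Z$ for all $s\in[0,1]$. Hence $\eta\in E$, which contradicts $0\neq\eta\in E^\perp$.

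Finally, if $g_n\to1$ and $Z\cdot g_n$ meets $Z$, then (i) with $D_n=E$ gives $R_{g_n}E=E$ for large $n$. Together with the first paragraph, this proves (ii).
\end{proof}

We need two classical facts about a discrete subgroup $\Lambda$ of a connected Lie group $L$.
\begin{itemize}[nosep]
\item Auslander's theorem \cite[Theorem~8.24]{Rag}: if $L_1$ is a closed connected solvable normal subgroup, then the closure of the image of $\Lambda$ in $L/L_1$ has solvable identity component.
\item Mostow's theorem \cite[Theorem~3.3]{Rag}: if $L$ is solvable and $\Lambda$ is cocompact, then $\Lambda\cap N$ is cocompact in $N$, where $N$ is the largest connected nilpotent normal subgroup of $L$.
\end{itemize}

\begin{lemma}\label{lem:torus}
Every minimal set $Z$ is a torus on which $E(Z)$ acts by translations.
\end{lemma}

\begin{proof}
Let $\fh=\fh(Z)$, and fix a linear complement of $\fh$ in $\fg$. Every $g$ near $1$ can be written as $\exp\Xi\exp\Xi'$, with $\Xi\in\fh$ and $\Xi'$ in the complement, both small. If $Z\cdot g=Z$ and $g$ is close enough to $1$, then $\Xi'=0$. Otherwise there would be nonzero $\Xi_n'\to0$ in the complement with $Z\cdot\exp\Xi_n'=Z$. Taking integer powers, we would find that a limit point of $\Xi'_n/|\Xi'_n|$ belongs to $\fh$.

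By Lemma~\ref{lem:shear}(ii), $Z$ therefore coincides near each of its points with a local orbit of $\fh$. It is connected, being the closure of an $E$-orbit. So $Z$ is a compact manifold on which the simply connected group $L$ with Lie algebra $\fh$ acts transitively, and $Z\cong\Lambda\backslash L$ with $\Lambda$ discrete.

The subgroup $L_1=\exp E$ is connected, abelian and normal, and it is closed because $L$ is simply connected. Minimality says that $\Lambda L_1$ is dense in $L$. By Auslander's theorem $L/L_1$ is solvable, hence so is $L$. By Mostow's theorem the $N$-orbit of the base point is compact. Since $N\supset L_1$, this orbit is all of $Z$. Thus $N=L$, and $\fh$ is nilpotent.

Write the elements of $\fh$ as $(A,a)$, with $A$ skew-symmetric and $a\in\R^d$. The map $A|_E=\operatorname{ad}(A,a)|_E$ is nilpotent and skew-symmetric, so it vanishes. Hence the range of $A$ is orthogonal to $E$. The linear parts $A$ form a nilpotent subalgebra of $\mathfrak o(d)$, so they commute. The bracket of $(A,a)$ and $(A',a')$ is therefore the translation $Aa'-A'a$, which lies both in $E$ and in $E^\perp$. So $\fh$ is abelian, and the lemma follows.
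\end{proof}

On a flat torus there are only countably many rational subspaces. The next lemma is the analogue of this fact. It is needed because $V$ is merely continuous.

\begin{lemma}\label{lem:count}
There are open sets $M_j\subset M$, $j\geq1$, and continuous maps $E_j$ from $M_j$ to the set of linear subspaces of $\R^d$, with the following property. For every minimal set $Z$ there is $j$ such that, for all $q\in Z$ and all $g$ near $1$,
\[
q\cdot g\in M_j,\qquad E_j(q\cdot g)=R_g^{-1}E(Z).
\]
\end{lemma}

\begin{proof}
Let $Z$ be a minimal set. By Lemma~\ref{lem:shear}(ii), the formula $E_Z(q\cdot g)=R_g^{-1}E(Z)$, for $q\in Z$ and $g$ near $1$, defines a continuous map on an open neighborhood $M_Z$ of $Z$. It satisfies $E_Z(p\cdot g)=R_g^{-1}E_Z(p)$ for $p$ in a compact subset of $M_Z$ and $g$ near $1$.

Let $Z_n\to Z$ be minimal sets with $\dim E(Z_n)=\dim E(Z)$, and let $p_n\in Z_n$. Write $p_n=q_n\cdot g_n$ with $q_n\in Z$ and $g_n\to1$. Lemma~\ref{lem:shear}(i) with $D_n=E(Z_n)$ gives $R_{g_n}E(Z_n)=E(Z)$ for large $n$, that is, $E_Z(p_n)=E(Z_n)$. So the pair $(M_Z,E_Z)$ serves all minimal sets $Z'$ near $Z$ with $\dim E(Z')=\dim E(Z)$. The minimal sets with a given value of $\dim E$ form a separable metric space, so countably many pairs suffice.
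\end{proof}

We now turn to long trajectories. The induction requires flat pieces of every dimension. Fix a compact set $K\subset M$, and consider sequences $(p_n,C_n)$ in which $C_n\subset\R^d$ is convex and symmetric about $0$, and $p_n\cdot C_n$ is defined and contained in $K$. Such a sequence \emph{fills} a minimal set $Z$ if there are positive numbers $\varepsilon_n\to0$, points $c_n\in\varepsilon_nC_n$ and symmetric convex sets $D_n\subset\varepsilon_nC_n$ such that
\[
p_n\cdot(c_n+D_n)\to Z.
\]
In that case we write $p_n\cdot c_n=q_n\cdot g_n$, with $q_n\in Z$ and $g_n\to1$, and we put $R_n=R_{g_n}$.

\begin{lemma}\label{lem:drift}
Suppose that $(p_n,C_n)$ fills $Z$.
\begin{enumerate}[label=(\roman*),nosep]
\item We have $q\cdot\Pi R_nD_n\to Z$, uniformly in $q\in Z$.
\item Let $w_n\in(1-2\varepsilon_n)C_n$ and $\Pi^\perp R_nw_n\to\eta$. Then $Z\cdot s\eta$ is defined and contained in $K$ for $|s|\leq1$, and $p_n\cdot(c_n+D_n+sw_n)\to Z\cdot s\eta$ uniformly in $|s|\leq1$.
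\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shear}(i), $\Pi^\perp R_nD_n\to\{0\}$. Hence $q_n\cdot\Pi R_nD_n\to Z$ by \eqref{eq:shear}. The set $q\cdot\Pi R_nD_n$ is a translate of this set in the torus $Z$, which gives (i).

For (ii), suppose that $Z\cdot s\eta$ is defined for $|s|\leq r$, where $r\leq1$. By compactness of $Z$, the set $Z\cdot v$ is then defined for all $v$ near the segment $[-r,r]\eta$. So for large $n$, formula \eqref{eq:shear} applies and gives
\[
p_n\cdot(c_n+w+sw_n)=\Big(\big(q_n\cdot\Pi R_n(w+sw_n)\big)\cdot\Pi^\perp R_n(w+sw_n)\Big)\cdot g_n
\]
for $w\in D_n$ and $|s|\leq r$. With (i), this proves the convergence for $|s|\leq r$. The left side lies in $K$, so $Z\cdot s\eta\subset K$ for $|s|\leq r$. The flow of $\eta$ exists for a fixed time from every point of $K$. We can therefore start from $r=0$ and reach $r=1$ in finitely many steps.
\end{proof}

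\begin{proposition}\label{prop:core}
Every sequence $(p_n,C_n)$ as above has a subsequence that fills a minimal set $Z$ in such a way that
\begin{equation}\label{eq:bounded}
\sup_n\sup_{w\in C_n}|\Pi^\perp R_nw|<\infty .
\end{equation}
Moreover, $p_n=q_n'\cdot g_n'$ with $q_n'\in Z$, $g_n'\to1$ and $R_{g_n'}=R_n$.
\end{proposition}

\begin{proof}
The bound \eqref{eq:bounded} implies $\Pi^\perp R_nc_n\to0$. So the last assertion follows from \eqref{eq:shear} applied to $p_n=(q_n\cdot g_n)\cdot(-c_n)$.

We prove the proposition, by downward induction on $k$, for all sequences that have a subsequence filling a minimal set with $\dim E\geq k$. For $k=d+1$ there are no such sequences. The case $k=0$ is the full statement, since any limit point of $(p_n)$ is filled by a subsequence.

Assume the case $k+1$, and let $(p_n,C_n)$ fill $Z$ with $\dim E=k$. If \eqref{eq:bounded} holds, we are done. Otherwise, along a subsequence, there are $\varepsilon_n'\to0$ and $w_n\in\varepsilon_n'C_n$ such that $\Pi^\perp R_nw_n\to\eta$ with $|\eta|=1$. Apply Lemma~\ref{lem:drift}(ii) to $rw_n$, for each $r>0$. We find that $Z\cdot\R\eta\subset K$ and
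\begin{equation}\label{eq:sweep}
p_n\cdot\big(c_n+D_n+[-r,r]w_n\big)\to Z\cdot[-r,r]\eta .
\end{equation}
Put $F=E+\R\eta$ and fix $q\in Z$. Let $Z'$ be the closure of $Z\cdot\R\eta$. It is also the closure of $q\cdot F$, so it is compact and $F$-invariant.

We claim that $Z'$ is a minimal set. It contains a minimal set $Z_0$ in which the $F$-orbits are dense. The constant sequence $(q,F)$ fills $Z_0$: take points of $q\cdot F$ converging to a point of $Z_0$, and balls in $F$ whose radii tend to infinity slowly enough. Since $\dim E(Z_0)\geq k+1$, the induction hypothesis applies to this constant sequence. It yields a minimal set $Z''$ filled by $(q,F)$, so that $Z''\subset Z'$. The last assertion of the proposition gives $q\in Z''$. The bound \eqref{eq:bounded} says that $E(Z'')$ contains the images of $F$ under rotations tending to $1$, so $F\subset E(Z'')$. Hence $Z'=Z''$, as claimed.

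Now let $r=r_n\to\infty$ slowly in \eqref{eq:sweep}, with $r_n\varepsilon_n'\to0$. This shows that the original sequence fills $Z'$. As $\dim E(Z')\geq k+1$, a second use of the induction hypothesis finishes the proof.
\end{proof}

\begin{proposition}\label{prop:equi}
Let $K\subset M$ be compact, and suppose that $\gamma_n(s)=p_n\cdot sw_n\in K$ for $|s|\leq1$. After passing to a subsequence, there are a minimal set $Z$, a vector $\eta\in E^\perp$ and rotations $R_n\to1$ with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item For $|s|\leq1$, the set $Z_s=Z\cdot s\eta\subset K$ is minimal and $E(Z_s)=E$.
\item We have $\Pi^\perp R_nw_n\to\eta$. Also $\gamma_n(s)\in Z_s\cdot g_n(s)$, where $g_n(s)\to1$ uniformly in $s$ and $g_n(s)$ has linear part $R_n$.
\item Let $\mu$ be the Haar probability measure of the torus $Z$. For every $f\in C([-1,1]\times K)$,
\[
\int_{-1}^1f(s,\gamma_n(s))\,ds\to\int_{-1}^1\int_Zf(s,q\cdot s\eta)\,d\mu(q)\,ds .
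\]
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:core} with $C_n=[-1,1]w_n$. Put $w_n'=\Pi R_nw_n$ and $\eta_n=\Pi^\perp R_nw_n$, and pass to a subsequence along which $\eta_n\to\eta$. Lemma~\ref{lem:drift}(ii), applied to $(1-2\varepsilon_n)w_n$, shows that $Z_s\subset K$. The map $q\mapsto q\cdot s\eta$ is a diffeomorphism near $Z$ that preserves every translation field. This gives (i). By \eqref{eq:shear},
\[
\gamma_n(s)=\big((q_n'\cdot sw_n')\cdot s\eta_n\big)\cdot g_n',
\]
which gives (ii).

Let $e$ be a nontrivial character of the torus $Z$. Then $e(q\cdot v)=e(q)\exp(i\lambda(v))$ for a linear form $\lambda$ on $E$. By Lemma~\ref{lem:drift}(i), $q\cdot[-\varepsilon_n,\varepsilon_n]w_n'\to Z$. Since $e$ maps $Z$ onto the circle, $\varepsilon_n|\lambda(w_n')|\geq1$ for large $n$. Thus $|\lambda(w_n')|\to\infty$, and $s\mapsto e(q_n'\cdot sw_n')$ tends weakly to $0$ by the Riemann--Lebesgue lemma. Now (iii) follows from the Stone--Weierstrass theorem on $[-1,1]\times Z$ and the uniform continuity of $f$.
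\end{proof}

\subsection{Unique Continuation}

The following lemma belongs to the theory of Tataru \cite{Tataru} and Robbiano--Zuily \cite{RobZ}. We include a proof by the classical Tychonoff kernel, because our solutions are only in $L^2_{\mathrm{loc}}$.

\begin{lemma}\label{lem:UC}
Let $I$ be an open interval and $O\subset\R^d$ a connected open set. Let $\theta>0$, $\eta\in\R^d$ and $Q\in L^\infty(O)$. Suppose that $v\in L^2_{\mathrm{loc}}(I\times O)$ solves
\[
i\partial_sv+\theta\Delta v+i\eta\cdot\nabla v-Qv=0
\]
and vanishes on $I\times O'$ for some nonempty open set $O'\subset O$. Then $v=0$.
\end{lemma}

\begin{proof}
Let $h\in C_c^\infty(I)$ be of Gevrey order $3/2$. The series
\[
k(s,r)=\sum_{j\geq0}\frac{r^{2j}}{(2j)!}(-i\partial_s)^jh(s)
\]
converges in $C^\infty(\R^2)$, and $\partial_r^2k=-i\partial_sk$. So $f(r,y)=\int k(s,r)v(s,y)\,ds$ solves the elliptic equation
\[
(\partial_r^2+\theta\Delta+i\eta\cdot\nabla-Q)f=0\quad\text{in }\R\times O.
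\]
In particular $f\in H^2_{\mathrm{loc}}$. It vanishes on $\R\times O'$, hence everywhere, by unique continuation for the Laplacian with bounded lower order terms \cite[\S17.2]{Hormander}. Setting $r=0$ gives $\int h(s)v(s,\cdot)\,ds=0$. Such functions $h$ are dense in $C_c^\infty(I)$.
\end{proof}

\section{Propagation of Smallness through the Flat Part}\label{sec:prop}

The next proposition takes the place of a resolvent estimate. It concerns a fixed and arbitrary time interval, which is why no minimal time appears in our results.

\begin{proposition}\label{prop:main}
Let $T>0$, and let $u_n$ be solutions of \eqref{eq:S} with $\norm{u_n(0)}_{L^2}=1$. Let $O$ be the set of points of $P$ that have a neighborhood $O'$ in $P$ with $\norm{u_n}_{L^2((0,T)\times O')}\to0$. If $\Sigma\subset O$, then $O$ is closed.
\end{proposition}

\begin{proof}
Suppose that $x_*\in\overline O\setminus O$. The set $O$ is open and contains $\Sigma$, so $K=\pi^{-1}(P\setminus O)$ is compact. We have $u_n\to0$ in $L^2((0,T)\times K')$ for every compact set $K'\subset M\setminus K$. Fix $p_*\in K$ above $x_*$.

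\medskip\noindent\emph{Step 1: Cutoffs.}
Choose a relatively compact open set $\cW\subset M$ containing $K$. Choose $\delta>0$ so small that $p\cdot z$ is defined for $p\in\overline\cW$ and $|z|\leq2\delta$, and lies outside $K$ if in addition $p\in\partial\cW$. Since $x_*\in\overline O$, there is $z_*\in B_{\delta/2}$ with $p_*\cdot z_*\notin K$. Let $\cN\subset\cW$ be a compact neighborhood of $p_*$ such that $\cN\cdot z_*$ is disjoint from $K$. Then fix real functions as follows:
\begin{itemize}[nosep]
\item $\varphi\in C_c^\infty(M\setminus K)$, nonnegative, and positive on $\partial\cW\cdot\overline{B_{2\delta}}$ and on $\cN\cdot z_*$;
\item $\chi\in C_c^\infty(B_{2\delta})$ with $\chi=1$ on $B_\delta$, and $\psi\in C_c^\infty(B_{\delta/2})$ with $\psi(0)\neq0$;
\item $V_m\in C^\infty(M)$, $m\geq1$, with $|V-V_m|\leq4^{-m}$ on $\overline\cW\cdot\overline{B_{2\delta}}$.
\end{itemize}

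\medskip\noindent\emph{Step 2: Selection of a trajectory.}
For a function $f$ on $M$ and $(p,\xi)\in\overline\cW\times\R^d$, define a function on $\R^d$ by
\[
\Phi_{p,\xi}f(z)=\chi(z)e^{-i\xi\cdot z}f(p\cdot z).
\]
Let $\Pi_{j,p}$ be the orthogonal projection onto the space $E_j(p)$ of Lemma~\ref{lem:count}, and write $\ip\xi=(1+|\xi|^2)^{1/2}$ and $D=-i\nabla_z$. On $\mathcal D=(0,T)\times\cW\times\R^d$ define three nonnegative functions of $(t,p,\xi)$:
\begin{align*}
a_n&=\mathbf 1_{\cN}(p)\,|\ip{\Phi_{p,\xi}u_n(t),\psi}|^2,\qquad\qquad
o_n=\norm{\Phi_{p,\xi}(\varphi u_n(t))}_{H^{-d}}^2,\\
b_n&=\norm{\Phi_{p,\xi}u_n(t)}_{H^{-d}}^2+\sum_m4^m\norm{\Phi_{p,\xi}((V-V_m)u_n(t))}_{H^{-d}}^2\\
&\quad+\sum_j2^{-j}\mathbf 1_{M_j}(p)\ip{\Pi_{j,p}^\perp\xi}^{-2d}\norm{\ip{\Pi_{j,p}D}^{-d}\Phi_{p,\xi}u_n(t)}_{L^2}^2 .
\end{align*}

The Fourier transform of $\Phi_{p,\xi}f$ at $\zeta$ equals that of $\Phi_{p,0}f$ at $\xi'=\xi+\zeta$. Moreover, for every orthogonal projection $\Pi$ and every $\xi'$,
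\[
\int_{\R^d}\ip{\Pi^\perp\xi}^{-2d}\ip{\Pi(\xi'-\xi)}^{-2d}\,d\xi\leq C_d .
\]
Plancherel's theorem and the invariance of $dp$ therefore give
\[
\int_{\mathcal D}b_n\leq C,\qquad\int_{\mathcal D}o_n\to0,\qquad
\int_{\mathcal D}a_n=(2\pi)^d\int\psi(z)^2\norm{u_n}_{L^2((0,T)\times(\cN\cdot z))}^2\,dz .
\]
For small $z$ the set $\cN\cdot z$ contains a fixed neighborhood of $p_*$. As $x_*\notin O$, the last integral is bounded below by a positive constant along a subsequence. Along it, we can choose $\kappa>0$ and $\lambda_n\to\infty$ such that
\begin{equation}\label{eq:positive}
\int_{\mathcal D}(a_n-\kappa b_n-\lambda_no_n)>0 .
\end{equation}

The local flow $\phi_\tau(t,p,\xi)=(t+\tau,p\cdot2\tau\xi,\xi)$ preserves $dt\,dp\,d\xi$, and its maximal trajectories in $\mathcal D$ partition $\mathcal D$. For $y\in\mathcal D$, let $J(y)\ni0$ be the parameter interval of the maximal trajectory through $y$. The map $(y,\tau)\mapsto(\phi_\tau y,-\tau)$ is a measure-preserving involution of $\{(y,\tau):\tau\in J(y)\}$, and it preserves the length $|J(y)|\in(0,T]$. So for integrable $f$,
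\[
\int_{\mathcal D}\frac1{|J(y)|}\int_{J(y)}f(\phi_\tau y)\,d\tau\,dy=\int_{\mathcal D}f .
\]
By \eqref{eq:positive}, there is a maximal trajectory on which the mean of $\kappa b_n+\lambda_no_n$ is less than the mean of $a_n$. Parametrize it as
\[
(t_n+\theta_ns,\ \gamma_n(s),\ \xi_n),\qquad\gamma_n(s)=p_n\cdot sw_n,\quad w_n=2\theta_n\xi_n,\quad|s|<1,
\]
where $0<\theta_n\leq T/2$. The curve $\gamma_n$ extends to $[-1,1]$ with values in $\overline\cW$. By maximality,
\begin{equation}\label{eq:exit}
\text{if $\theta_n<T/2$, then $\gamma_n(1)$ or $\gamma_n(-1)$ lies in $\partial\cW$.}
\end{equation}
Pass to a subsequence such that $\theta_n\to\theta\geq0$ and the conclusions of Proposition~\ref{prop:equi} hold for $\gamma_n$, in the compact set $\overline\cW$. We use the notation of that proposition.

\medskip\noindent\emph{Step 3: The limit in the moving frame.}
For $f\in C(M)$, $|s|\leq1$ and $z\in B_{2\delta}$, put
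\[
f^{(n)}(s,z)=f(\gamma_n(s)\cdot z),\qquad f^\sharp(s,z)=\int_Zf\big((q\cdot s\eta)\cdot z\big)\,d\mu(q).
\]
Define
\[
v_n(s)=\alpha_ne^{-i|\xi_n|^2\theta_ns}\,\Phi_{\gamma_n(s),\xi_n}u_n(t_n+\theta_ns),
\]
where $\alpha_n>0$ is chosen so that
\begin{equation}\label{eq:norm}
\int_{-1}^1\mathbf 1_\cN(\gamma_n(s))\,|\ip{v_n(s),\psi}|^2\,ds=1 .
\end{equation}
By \eqref{eq:leaf} and Galilean invariance,
\begin{equation}\label{eq:vn}
i\partial_sv_n+\theta_n\Delta v_n=\theta_nV^{(n)}v_n\quad\text{in }(-1,1)\times B_\delta .
\end{equation}
Write $\mathcal H=L^2((-1,1);H^{-d}(\R^d))$. The choice of the trajectory gives
\begin{equation}\label{eq:bounds}
\norm{v_n}_{\mathcal H}\leq C,\qquad\norm{(V-V_m)^{(n)}v_n}_{\mathcal H}\leq C2^{-m},\qquad\norm{\varphi^{(n)}v_n}_{\mathcal H}\to0,
\end{equation}
and, for every $j$,
\begin{equation}\label{eq:aniso}
\int_{-1}^1\mathbf 1_{M_j}(\gamma_n(s))\ip{\Pi_{j,\gamma_n(s)}^\perp\xi_n}^{-2d}\norm{\ip{\Pi_{j,\gamma_n(s)}D}^{-d}v_n(s)}_{L^2}^2\,ds\leq C2^j .
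\end{equation}

Extract a weak limit $v$ of $v_n$ in $\mathcal H$. If $f$ is smooth, all $z$-derivatives of $f^{(n)}$ are bounded uniformly in $n$ and $s$. Writing $V=V_1+(V-V_1)$, we see that $V^{(n)}v_n$ is bounded in $\mathcal H$. By \eqref{eq:vn}, $v_n$ is then bounded in $H^1((-1,1);H^{-d-2}_{\mathrm{loc}}(B_\delta))$. The Rellich and Arzel\`a--Ascoli theorems give
\begin{equation}\label{eq:strong}
v_n\to v\quad\text{in }C\big([-1,1];H^{-d-3}_{\mathrm{loc}}(B_\delta)\big).
\end{equation}

For real smooth $f$, it follows that $f^{(n)}v_n\to f^\sharp v$ as distributions on $(-1,1)\times B_\delta$. To see this, pair with a test function $\Psi$. By \eqref{eq:strong} we may replace $v_n$ by $v$. Then Proposition~\ref{prop:equi}(iii) applies to the continuous function of $(s,p)$ obtained by pairing $v(s)$ with $z\mapsto f(p\cdot z)\Psi(s,z)$.

Passing to the limit in \eqref{eq:vn} and \eqref{eq:bounds}, we obtain on $(-1,1)\times B_\delta$
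\begin{equation}\label{eq:limit}
\varphi^\sharp v=0,\qquad i\partial_sv+\theta\Delta v=\theta V_m^\sharp v+\theta r_m,\quad\text{where }\norm{r_m}_{\mathcal H}\leq C2^{-m}.
\end{equation}

The limit is not zero. If $Z_s$ does not meet $\cN$, then $\gamma_n(s)\notin\cN$ for large $n$, by Proposition~\ref{prop:equi}(ii). So \eqref{eq:norm}, \eqref{eq:strong} and dominated convergence provide $s_0\in(-1,1)$ with
\begin{equation}\label{eq:nonzero}
Z_{s_0}\cap\cN\neq\emptyset,\qquad\ip{v(s_0),\psi}\neq0 .
\end{equation}
We contradict this in each of two cases.

\medskip\noindent\emph{Step 4: The case $\theta=0$.}
By \eqref{eq:exit} and Proposition~\ref{prop:equi}(ii), one of the sets $Z_{\pm1}$ meets $\partial\cW$, say $Z_1$. Since $\mu$ has full support, the choice of $\varphi$ gives $\varphi^\sharp(1,z)>0$ for $|z|\leq\delta$. By \eqref{eq:limit}, $v(s)$ vanishes on $B_\delta$ for $s$ near $1$. But \eqref{eq:limit} also says that $\partial_sv=0$ on $(-1,1)\times B_\delta$. This contradicts \eqref{eq:nonzero}.

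\medskip\noindent\emph{Step 5: The case $\theta>0$.}
We first show that $v$ is square integrable in the directions orthogonal to $E$. Let $j$ be the index that Lemma~\ref{lem:count} assigns to $Z_{s_0}$. For $s$ in a small open interval $I\ni s_0$ and $n$ large, Proposition~\ref{prop:equi}(ii) gives $\gamma_n(s)\in Z_{s_0}\cdot g$, with $g$ near $1$ and $R_g=R_n$. Hence $\gamma_n(s)\in M_j$ and $E_j(\gamma_n(s))=R_n^{-1}E$. The distance from $\xi_n$ to this subspace is $|\Pi^\perp R_nw_n|/(2\theta_n)$, which is bounded. By \eqref{eq:aniso}, $\ip{\Pi R_nD}^{-d}v_n$ is therefore bounded in $L^2(I\times\R^d)$. Testing against functions whose Fourier transform in $z$ has compact support, and using $R_n\to1$, we get
\[
\ip{\Pi D}^{-d}v\in L^2(I\times\R^d).
\]

Let $v^\varepsilon$ be the convolution of $v$, in the directions of $E$ only, with a smooth mollifier of radius $\varepsilon<\delta/4$. If $E=\{0\}$, put $v^\varepsilon=v$. Then $v^\varepsilon\in L^2(I\times\R^d)$. Since $\mu$ is $E$-invariant, $V_m^\sharp(s,z)$ depends only on $s$ and $\Pi^\perp z$, so multiplication by it commutes with this convolution. Also $V_m^\sharp\to V^\sharp$ uniformly. Convolving \eqref{eq:limit} and letting $m\to\infty$, we find
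\[
i\partial_sv^\varepsilon+\theta\Delta v^\varepsilon=\theta V^\sharp v^\varepsilon\quad\text{in }I\times B_{3\delta/4}.
\]

Shrink $I$ so that $|s-s_0||\eta|<\delta/12$ on $I$, and put $\tilde v(s,y)=v^\varepsilon(s,y-(s-s_0)\eta)$. By the definition of $V^\sharp$,
\[
V^\sharp\big(s,y-(s-s_0)\eta\big)=V^\sharp(s_0,y),\qquad(s,y)\in I\times B_{2\delta/3}.
\]
So $\tilde v$ solves the equation of Lemma~\ref{lem:UC} on $I\times B_{2\delta/3}$, with the time-independent potential $Q=\theta V^\sharp(s_0,\cdot)$.

Since $Z_{s_0}$ meets $\cN$, we have $\varphi^\sharp(s_0,z_*)>0$, and so $v$ vanishes near $(s_0,z_*)$. After shrinking $I$ once more, independently of $\varepsilon$, we see that for all small $\varepsilon$ the function $\tilde v$ vanishes on the product of $I$ and a ball about $z_*$. By Lemma~\ref{lem:UC}, $\tilde v=0$ on $I\times B_{2\delta/3}$. Hence $v^\varepsilon=0$ on $I\times B_{\delta/2}$. Letting $\varepsilon\to0$ gives $v=0$ there. As $\ip{v(s),\psi}$ is continuous in $s$, this contradicts \eqref{eq:nonzero}.
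\end{proof}

\section{Proofs of Theorems~\ref{thm:poly}, \ref{thm:main} and~\ref{thm:bdry}}\label{sec:proofs}

From now on $H=-\Delta+V$, so that $u(t)=e^{-itH}u_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \eqref{eq:obs} fails for every $C$, there are solutions with $\norm{u_n(0)}_{L^2}=1$ and $\norm{u_n}_{L^2((0,T)\times U)}\to0$. The open set $O$ of Proposition~\ref{prop:main} contains $U$. It is therefore nonempty and contains $\Sigma$, so it is also closed. Since $P$ is connected, $O=P$. Since $P$ is compact, $\norm{u_n}_{L^2((0,T)\times\Omega)}\to0$. But this norm equals $\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $x\in P\setminus\cS_*$. Near $x$, the polyhedron coincides with a convex polyhedral cone whose dihedral angles are all of the form $\pi/k$. By the classical theorem on reflection groups \cite[\S7.1]{Ratcliffe}, applied to the intersection of the cone with the unit sphere, the reflections in the walls of such a cone generate a finite group of which it is a closed chamber. So $x$ is flat. Thus $\Sigma\subset\cS_*$, and Theorem~\ref{thm:main} applies.
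\end{proof}

\begin{remark}
For $f\in D(H)$ and $\lambda\in\R$ we have $\norm{e^{-itH}f-e^{-it\lambda}f}_{L^2}\leq|t|\,\norm{(H-\lambda)f}_{L^2}$. Under the assumptions of Theorem~\ref{thm:main}, it follows that
\[
\norm f_{L^2(\Omega)}\leq C\big(\norm{(H-\lambda)f}_{L^2(\Omega)}+\norm f_{L^2(U)}\big),
\]
with $C$ independent of $\lambda$. This extends \cite[Proposition~3.1]{QD} and the eigenfunction bound \cite[Theorem~1.1]{CGM}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:bdry}]
Adding a constant to $V$ changes $u$ only by a phase, so we assume $V\geq1$. Then $D(H^{1/2})=H^1_0$, and by convexity $D(H)=H^2\cap H^1_0$ \cite[Theorem~3.2.1.2]{Grisvard}. Put $\mathcal E=\norm{u_0}_{H^1_0}\norm{u_0}_{L^2}$.

\medskip\noindent\emph{Step 1: A multiplier identity.}
Let $\Theta\in C^4(\R^d;\R)$ and $Au=\nabla\Theta\cdot\nabla u+\frac12(\Delta\Theta)u$. For $u\in H^2\cap H^1_0$, integration by parts gives the Rellich identity
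\[
\operatorname{Re}\ip{-\Delta u,Au}=\int_\Omega\Theta''(\nabla u,\nabla\bar u)-\frac14\int_\Omega(\Delta^2\Theta)|u|^2-\frac12\int_{\partial P}(\partial_\nu\Theta)|\partial_\nu u|^2 .
\]
Let $u_0$ be a finite sum of eigenfunctions of $H$. We have $-\Delta u=i\partial_tu-Vu$, and $2\operatorname{Re}\ip{i\partial_tu,Au}=\frac d{dt}\ip{iu,Au}$ because $A$ is skew-symmetric on $H^1_0$. Hence
\begin{equation}\label{eq:rellich}
\Big|\int_0^T\!\!\int_\Omega\Theta''(\nabla u,\nabla\bar u)-\frac12\int_0^T\!\!\int_{\partial P}(\partial_\nu\Theta)|\partial_\nu u|^2\Big|\leq C\mathcal E .
\end{equation}
For $\Theta=|x-x_0|^2$ with $x_0\in\Omega$, the function $\partial_\nu\Theta$ has a positive lower bound. So $u_0\mapsto\partial_\nu u$ extends to a bounded map from $H^1_0$ to $L^2((0,T)\times\partial P)$, and \eqref{eq:rellich} holds for all $u_0\in H^1_0$.

\medskip\noindent\emph{Step 2: A convex weight.}
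Let $\cS'$ be the union of $\cS_*$ and a vertex lying in $\Gamma$. Let $K_0$ be the convex hull of the compact set $\partial P\setminus\Gamma$. If a point of a face of $P$ is a convex combination, with positive coefficients, of points of $P$, then these points lie in that face. Since $\cS'$ is a union of faces contained in $\Gamma$, it is disjoint from $K_0$.

For $x\in\cS'$, the affine functions that are positive at $x$ and negative on $K_0$ thus form a nonempty open set. Choose $d$ of them with linearly independent gradients. By compactness of $\cS'$, finitely many functions $\ell$ chosen in this way give a convex function
\[
\Theta=\sum_\ell\max(\ell,0)^6
\]
that vanishes near $\partial P\setminus\Gamma$ and satisfies $\Theta''\geq c>0$ on an open neighborhood $U$ of $\cS'$ in $P$. By \eqref{eq:rellich},
\begin{equation}\label{eq:flux}
\int_0^T\norm{\nabla u}_{L^2(U)}^2\,dt\leq C\int_0^T\norm{\partial_\nu u}_{L^2(\Gamma)}^2\,dt+C\mathcal E .
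\end{equation}

\medskip\noindent\emph{Step 3: Interior observation of the energy.}
Let $\beta\in C^\infty(P)$ be supported in $U$ and equal to $1$ near $\cS'$. The commutator $[H,\beta]$ maps $H^1_0$ to $L^2$, and on $D(H)$
\[
[H^{1/2},\beta]=\frac1\pi\int_0^\infty\lambda^{1/2}(H+\lambda)^{-1}[H,\beta](H+\lambda)^{-1}\,d\lambda .
\]
Applied to $f$, the integrand has $L^2$ norm at most $C\lambda^{1/2}(1+\lambda)^{-7/4}\norm{H^{1/4}f}_{L^2}$. So $\norm{[H^{1/2},\beta]f}_{L^2}^2\leq C\norm f_{H^1_0}\norm f_{L^2}$, and this extends to $f\in H^1_0$ by density. Apply Theorem~\ref{thm:poly} to the solution $H^{1/2}u$ and the interior of $\{\beta=1\}$. With \eqref{eq:flux}, we get
\begin{equation}\label{eq:weak}
\norm{u_0}_{H^1_0}^2\leq C\int_0^T\norm{H^{1/2}(\beta u)}_{L^2}^2\,dt+C\mathcal E\leq C\int_0^T\norm{\partial_\nu u}_{L^2(\Gamma)}^2\,dt+C\mathcal E .
\end{equation}

\medskip\noindent\emph{Step 4: Removal of $\mathcal E$.}
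We use compactness and uniqueness, as in \cite{BLR}. If \eqref{eq:bobs} fails, there are data of norm $1$ in $H^1_0$ whose normal derivatives tend to $0$ in $L^2((0,T)\times\Gamma)$. A subsequence converges weakly in $H^1_0$ and strongly in $L^2$ to some $u_0$. By \eqref{eq:weak}, $u_0\neq0$. By Step~1, the corresponding solution has $\partial_\nu u=0$ on $(0,T)\times\Gamma$.

Let $B$ be a small ball centered at a point of $\Gamma$ interior to a facet, with $B\cap\partial P\subset\Gamma$. Extend $u$ and $V$ by zero to $\Omega\cup B$. Green's formula, integrated in time, holds for data in $H^1_0$ by Step~1 and density. It shows that the extension solves the equation in $(0,T)\times(\Omega\cup B)$. The extension vanishes on $B\setminus P$, so $u=0$ by Lemma~\ref{lem:UC}. This is a contradiction.
\end{proof}

\section{Controllability by HUM}\label{sec:HUM}

Both parts of Theorem~\ref{thm:control} follow from the duality argument of \cite{Lions}.

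\begin{proof}[Proof of Theorem~\ref{thm:control}]
Write $v(t)=e^{-itH}v_0$. In case (i), let $\mathcal X=L^2(\Omega)$ and $\mathcal Bv_0=v|_{(0,T)\times U}$. In case (ii), let $\mathcal X=H^1_0(\Omega)$ and $\mathcal Bv_0=\partial_\nu v|_{(0,T)\times\Gamma}$. In both cases $\mathcal B$ is bounded from $\mathcal X$ to $L^2$, and the solution with control $g$ satisfies
\begin{equation}\label{eq:dual}
\ip{e^{iTH}u(T)-u_0,v_0}=-i\ip{g,\mathcal Bv_0}_{L^2},\qquad v_0\in\mathcal X .
\end{equation}
In case (i) this is Duhamel's formula. In case (ii) it is the definition of $u(T)\in H^{-1}(\Omega)$ by transposition.

By \eqref{eq:obs} or \eqref{eq:bobs}, the form $\ip{\mathcal Bw_0,\mathcal Bv_0}_{L^2}$ is an inner product on $\mathcal X$ equivalent to the usual one. The Riesz representation theorem gives $w_0\in\mathcal X$ such that
\[
\ip{\mathcal Bw_0,\mathcal Bv_0}_{L^2}=i\ip{e^{iTH}u_1-u_0,v_0},\qquad v_0\in\mathcal X .
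\]
With $g=\mathcal Bw_0$, identity \eqref{eq:dual} yields $u(T)=u_1$.
\end{proof}

\end{document}
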